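\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\addr}{addr}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\thin}{thin}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\title{The Price of Ill-Conditioning in\\ Learning Gaussian Graphical Models}
\author{Claude}
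\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exhaustive search learns a sparse Gaussian Graphical Model (GGM) from logarithmically many samples, however ill-conditioned the model is. The standard polynomial-time estimators pay a further factor that grows with a condition number $M$, the largest ratio between the variance of a variable and its conditional variance. We determine the exponent of $M$ in the low-degree framework.

Regression with an $\ell_1$ constraint recovers the graph from a number of samples linear in $M$. We prove that low-degree tests need $M^{1-\epsilon}$ samples for every $\epsilon>0$, even when the degree of the graph is at most $M^{\epsilon}$ and every edge has constant strength. The same exponent governs improper sparse linear regression with an unknown Gaussian design. When the covariance of the design is known, the exponent is $1/2$: we give an algorithm whose sample complexity scales with $\sqrt M$, and a matching lower bound. The lower bounds are unconditional for low-degree tests. They extend to all polynomial-time algorithms under the low-degree hypothesis for the distributions we construct.
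\end{abstract}

\section{Introduction}

\subsection{Background}

A Gaussian Graphical Model is a distribution $N(0,\Sigma)$ on $\mathbb R^n$, together with the graph that joins $i$ and $j$ when the precision matrix $\Theta=\Sigma^{-1}$ has $\Theta_{ij}\neq0$. Let $d$ be the maximum degree, and let $\kappa$ be a lower bound on $|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$ over the edges. Misra, Vuffray and Lokhov \cite{mvl} showed that $O(d\log(n)/\kappa^2)$ samples determine the graph. Their algorithm takes time $n^{O(d)}$.

Efficient estimators, such as neighborhood selection with the Lasso \cite{mb} and CLIME \cite{clime}, also depend on how well the model is conditioned. We measure this by the \emph{variance inflation factor}
\[
 M(\Sigma)=\max_i\Sigma_{ii}\Theta_{ii}=\max_i\frac{\Var(X_i)}{\Var(X_i\mid X_{\sim i})}.
\]
It does not change when the variables are rescaled. If they have unit variance, then
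\[
 M\le 1/\lambda_{\min}(\Sigma)\le\max_i\sum_j|\Theta_{ij}|\le(d+1)M .
\]
So up to a factor $d+1$, it is both the inverse eigenvalue in the analysis of the Lasso and the $\ell_1$ bound in the analysis of CLIME.

Kelner, Koehler, Meka and Moitra \cite{kkmm} removed the dependence on $M$ for attractive and walk-summable models, and asked whether general sparse GGMs might be hard to learn from few samples. Kelner, Koehler, Meka and Rohatgi \cite{kkmr24} later gave low-degree evidence that about $d^2$ samples are needed. They, and independently Buhai, Ding and Tiegel \cite{bdt}, gave the corresponding $k^2$ bound for $k$-sparse regression. These bounds are consistent with an efficient algorithm that does not depend on $M$ at all. We study the following question:

\begin{quote}
When the sparsity is much smaller than $M$, what power of $M$ must an efficient algorithm pay?
\end{quote}

\subsection{Our Results}

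Our lower bounds are for low-degree polynomial tests \cite{hs,hopkins,kwb}, the model used in \cite{kkmr24,bdt}. Failure of polynomials of degree $\omega(\log n)$ is the usual evidence that a testing problem cannot be solved in polynomial time.

\subsubsection*{Gaussian graphical models}

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}(a)]
For every $\epsilon>0$ there are GGMs with variance inflation at most $M$, with $\kappa=1/50$, $d\le M^\epsilon$ and $\log n= M^{o(1)}$, for which the following holds. Given $M^{1-\epsilon}$ samples, polynomials of degree $(\log n)^{1+\Omega_\epsilon(1)}$ cannot tell whether the graph is a given graph $G_0$ or has extra edges.
\end{theorem}

Exhaustive search learns these models from $M^{\epsilon+o(1)}$ samples. The exponent in the lower bound cannot be increased, as a routine analysis of $\ell_1$-constrained regression shows.

\begin{theorem}[Informal version of Theorem~\ref{thm:ggm-upper}]
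The graph of every GGM can be recovered in polynomial time from $O(d^2M\log(n)/\kappa^4)$ samples.
\end{theorem}

So in this framework, the dependence on $M$ that \cite{kkmm} removed for special models cannot be reduced by any power of $M$ in general. This remains true if we allow an arbitrary polynomial in $d$ and $\log n$.

\subsubsection*{Sparse linear regression}

Suppose that $X\sim N(0,\Sigma)$ and $Y=\langle w,X\rangle+\xi$, where $w$ is $k$-sparse. The goal is a predictor $\hat w$ with small prediction error. It need not be sparse. Here the answer depends on whether the algorithm is given $\Sigma$.

\begin{theorem}[Informal version of Theorems~\ref{thm:lower} and \ref{thm:reg-upper} and Corollary~\ref{cor:all}]
Up to logarithmic factors, $k^2M$ samples suffice in polynomial time when $\Sigma$ is unknown, and $k\sqrt M$ suffice when $\Sigma$ is known. Under the low-degree hypothesis, neither exponent of $M$ can be lowered, even at the cost of an arbitrary polynomial in $k$ and $\log n$.
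\end{theorem}

\paragraph{The hard instances.}
We start from a bounded-degree linear network with unit noise at every node, whose outputs have variance about $M$. A hidden set of $P=M^{O(\epsilon)}$ outputs has a sum $\phi$ of variance only about $\sqrt M$. We then add the factor $e^{-|\phi|^2}$ to the density. This creates strong edges but changes the distribution in very few directions. Heuristically, those directions have squared correlation about $M^{-1/2}$ with each output and with each noise variable. Detecting a change of variance through such correlations takes $M$ samples. Detecting a response that depends on $\phi$ takes $\sqrt M$.

The difficulty is to arrange the cancellation in $\phi$ without revealing the hidden set. We build it up over $L=O(1/\epsilon)$ levels. At each level, groups of four unit complex numbers sum to something of modulus $P^{-1/4}$. These numbers are entries of large random tables, and they are concealed in two ways. Their positions in the tables are values of secret polynomials, and they are rotated by secret phases. The phases force a test to examine cycles in the network. The polynomials make each cycle expensive to locate, yet leave few enough possibilities that the network can contain a variable for each one.

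\subsection{Further Discussion}

Zhang, Wainwright and Jordan \cite{zwj} showed that the dependence of the Lasso on the restricted eigenvalue is optimal among efficient estimators that output a sparse vector, for a worst-case fixed design. Gupte, Vafa and Vaikuntanathan \cite{gvv} related improvements of this kind to lattice problems. Lin, Mirrokni and Woodruff \cite{lmw} showed, conditionally, that the output sparsity in sparse least squares must grow almost linearly with the restricted condition number. All three results restrict the form of the output. We place no such restriction. On the positive side, the dependence on conditioning can largely be avoided for designs of small treewidth \cite{kkmr21}, for random supports \cite{cms}, and for GGMs observed along a Glauber trajectory \cite{swmm}.

We borrow several ideas. Hiding a direction of small variance is the negatively spiked model of \cite{bkw}, which \cite{kkmr24,bdt} applied to these problems. Giving each party the restriction of a multivariate polynomial comes from key predistribution \cite{blom,blundo}. The secret phases are those of angular synchronization \cite{singer}. Our count of subgraphs resembles low-degree calculations for sparse block models \cite{hs}. The algorithm for known $\Sigma$ iterates the debiasing step of \cite{zz,jm}.

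The results have limits. We do not give a reduction from a standard complexity assumption, and general forms of the low-degree conjecture have counterexamples \cite{hw,bhjk}. For this reason we state the hypothesis we need separately (Hypothesis~\ref{hyp}), and prove the lower bound for a class of tests larger than polynomials. Our instances have $n=\exp(\mathrm{polylog}\,M)$, so they do not address $M=n^{\Omega(1)}$. Finally, $M$ controls the smallest eigenvalue of the correlation matrix and not the largest.

\section{Preliminaries}

\paragraph{Notation.}
Logarithms are in base $2$, and $\ii=\sqrt{-1}$. We write $\|v\|_\Sigma^2=v^T\Sigma v$. By Cauchy--Schwarz,
\begin{equation}\label{eq:coord}
 |v_j|\le\sqrt{\Theta_{jj}}\,\|v\|_\Sigma .
\end{equation}
In a GGM, $X_i=\sum_{j\ne i}(-\Theta_{ij}/\Theta_{ii})X_j+\xi$, where $\xi\sim N(0,1/\Theta_{ii})$ is independent of $X_{\sim i}$. Deleting a variable does not increase $M$. A GGM is \emph{$\kappa$-nondegenerate} if $|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}$ on every edge.

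A standard complex Gaussian has density proportional to $e^{-|g|^2}$. For complex vectors, $c\cdot g=\sum_uc_ug_u$. We regard a complex Gaussian vector as a real GGM on its real and imaginary parts. Densities on the unit circle are taken with respect to the uniform probability measure.

\paragraph{Low-degree tests.}

\begin{defn}
For a linear space $\mathcal C$ of real functions containing the constants, let
\[
 \Adv_{\mathcal C}(\PP,\QQ)=\sup\{\E_\PP F:\ F\in\mathcal C,\ \E_\QQ F=0,\ \E_\QQ F^2\le1\}.
\]
Two sequences of distributions $\PP,\QQ$ are \emph{degree-$D$ indistinguishable} if some $\PP^*$ at total variation distance $o(1)$ from $\PP$ has $\Adv_{\mathcal C}(\PP^*,\QQ)=o(1)$, where $\mathcal C$ is the space of polynomials of degree at most $D$.
\end{defn}

Replacing $\PP$ by $\PP^*$ changes the success probability of any algorithm by $o(1)$. If the likelihood ratio $\cL=d\PP^*/d\QQ$ lies in $L^2(\QQ)$, then the advantage is the norm of the projection of $\cL-1$ onto the closure of $\mathcal C$.

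\paragraph{Parameters.}
In Sections~\ref{sec:construction} and \ref{sec:lower}, $L\ge6$ is a fixed even integer and $P$ is a sufficiently large prime. Asymptotic notation refers to $P\to\infty$ and may hide dependence on $L$. Set
\begin{gather*}
 b=\lceil\log^2P\rceil,\qquad R=b^3,\qquad s=R^{4^{L-1}},\qquad h=\lceil4^L\,b\,(s/R)\log P\rceil,\\
 A=\lfloor P/s^8\rfloor,\qquad K_j=PA^j,\qquad \eta=P^{-1/4},\qquad B=2^{b-2}.
\end{gather*}
Thus $b,R,s,h$ and $P/A$ are polylogarithmic in $P$, while $B=P^{\omega(1)}$. Also $h=O(s/\sqrt R)$.

\section{A family of hard GGMs}\label{sec:construction}

\subsection{Wirings, keys and labels}

For $0\le j\le L$ let $V_j$ be a set of $K_j$ \emph{sites} of \emph{level} $j$, with $V_0=\F_P$. A site $e\in V_j$ with $j\ge1$ has four \emph{slots} $(e,1),\dots,(e,4)$. A \emph{wiring} assigns to each such slot a \emph{parent} $p(e,a)\in V_{j-1}$. A site $e$ is a \emph{descendant} of $J$ if $J$ can be reached from $e$ by taking parents zero or more times.

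A wiring is \emph{regular} if each site is the parent of at most $8A$ slots. A \emph{random wiring} chooses all parents independently and uniformly. Each site below level $L$ is then the parent of $4A$ slots on average, so by a Chernoff bound a random wiring is regular with probability $1-o(1)$.

The \emph{address} of a site of level $0$ is the site itself. The address $\addr(e)\in\F_P^{4^j}$ of a site of level $j\ge1$ is the concatenation of the addresses of its four parents.

For $j<L$, let $\mathcal F_j$ be the space of polynomials over $\F_P$ in $4^j$ variables with degree less than $R^{4^{L-1-j}}$ in each variable. Its dimension is $s$. A \emph{key} is a list $f=(f_0,\dots,f_{L-1})$ with $f_j\in\mathcal F_j^{\,b}$. The \emph{label} of a site $J$ of level $j<L$ is
\[
 \ell_J(f)=f_j(\addr(J))\in\F_P^b .
\]
Evaluation at $\addr(J)$ is a linear functional on $\mathcal F_j$, and hence on $\bigoplus_j\mathcal F_j$. For a set $U$ of sites below level $L$, let $\rank(U)$ be the dimension of the span of their functionals. For independent uniform keys $f,f'$,
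\begin{equation}\label{eq:agree}
 \Pr[\ell_J(f)=\ell_J(f')\text{ for all }J\in U]=P^{-b\rank(U)} .
\end{equation}

The \emph{view} $\xi_J(f)$ is the list of labels of all descendants of $J$ below level $L$. A site of level $L$ has a single, empty view. A view of $J$ restricts to a view of each descendant of $J$.

\begin{lemma}\label{lem:views}
Each site has at most $2^h$ possible views.
\end{lemma}
\begin{proof}
Let $x$ be the first coordinate of $\addr(J)$. The address of every descendant of $J$ has some coordinate equal to $x$. So the view is determined by the restrictions of the $f_j$ obtained by setting one variable to $x$. There are at most $4^L$ such restrictions, and each has at most $bs/R$ coefficients.
\end{proof}

\subsection{The network}

Fix a regular wiring. For every slot $(e,a)$ and every $\ell\in\F_P^b$, let $T_{e,a}(\ell)$ be a complex number of modulus $1$. We call these numbers the \emph{table entries}.

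We define an acyclic network of complex variables. Each node equals a linear combination of its inputs plus its own noise variable. There is a \emph{main node} $X_{J,\xi}$ for each site $J$ and each view $\xi$ of $J$. The main nodes are connected as follows.
\begin{enumerate}
\item For each slot $(e,a)$ and each view $\xi'$ of $e$, there is a complete binary \emph{copy tree} of depth $h$. Its root has input $X_{e,\xi'}$, and every other node has its predecessor in the tree as input. All coefficients are $1$. Let $J=p(e,a)$. Each view $\xi$ of $J$ that restricts to $\xi'$ is given its own leaf, which is possible by Lemma~\ref{lem:views}.
\item That leaf feeds two \emph{multiplier} nodes belonging to $(J,\xi)$. Their coefficients are $T_{e,a}(\ell)+3+3\ii$ and $-3-3\ii$, where $\ell$ is the label of $J$ in $\xi$.
\item The multipliers belonging to $(J,\xi)$ are summed by a binary tree of two-input \emph{adders} with root $X_{J,\xi}$. If $J$ is the parent of no slot, then $X_{J,\xi}$ has no inputs.
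\end{enumerate}
The main node, multipliers and adders of $(J,\xi)$ form its \emph{block}, which has at most $32A$ nodes. Apart from noise terms,
\[
 X_{J,\xi}=\sum_{(e,a):\,p(e,a)=J}T_{e,a}(\ell)\,X_{e,\xi|_e}.
\]
Splitting each coefficient in two serves only to keep the edge strengths away from zero.

Write the network as $X=\Gamma X+g$. The \emph{background model} is the law of $X$ when $g$ is a standard complex Gaussian vector. For a key $f$, let
\[
 \phi_f(X)=\sum_{J\in V_0}X_{J,\xi_J(f)} .
\]
The \emph{model with key $f$} has density proportional to $\exp(-\|X-\Gamma X\|^2-|\phi_f(X)|^2)$. Let $n$ be the number of real variables. Counting nodes gives $h\le\log n\le3h$. The views of a site form a linear space, so the network can be built in time polynomial in $n$.

\begin{lemma}\label{lem:structure}
For all table entries and all keys, both models are $1/50$-nondegenerate and have variance inflation at most $P^{L+1}$. The graph $G_0$ of the background model has degree at most $12$ and does not depend on the table entries. The model with key $f$ adds two cliques of size $P$, whose vertices are pairwise nonadjacent in $G_0$.
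\end{lemma}
\begin{proof}
Let $H=(I-\Gamma)^*(I-\Gamma)$. The real precision matrix of the background model is
\[
 2\begin{pmatrix}\re H&-\im H\\ \im H&\re H\end{pmatrix}.
\]
For $u\ne v$ we have $H_{uv}=-\Gamma_{uv}-\overline{\Gamma_{vu}}+\sum_t\overline{\Gamma_{tu}}\Gamma_{tv}$. Only adders have two inputs, and an input of an adder feeds nothing else. So at most one term is nonzero. Up to sign and conjugation it is $1$, $3+3\ii$ or $T+3+3\ii$ for a table entry $T$. Each real or imaginary part is therefore either identically zero or at least $1$ in absolute value. Each node has at most $6$ neighbors in $H$, and $H_{uu}\le1+(1+3\sqrt2)^2+18<47$.

Main nodes of level $0$ feed nothing, so they are pairwise nonadjacent and have $H_{uu}=1$. The extra factor adds an all-ones matrix to $H$ on $P$ of them. This proves the claims about the graphs and about nondegeneracy.

The extra factor can only decrease variances, so it remains to bound them in the background model. Expand a main node or adder of $(J,\xi)$ in terms of $g$. There are at most $2(8A)^L$ descendants $e$ of $J$, and only the view $\xi|_e$ of each occurs. Each contributes its block and at most four copy paths, so at most $32A+4(h+1)\le P$ nodes. Each coefficient is a sum of at most $4^L$ products of table entries, one for each sequence of slots leading to $J$. The second moment is thus at most $2(128A)^LP$. A copy tree adds at most $h+1$. A multiplier scales by less than $28$ and adds $1$. Hence $\E|X_u|^2\le100(128A)^LP$ for every node, and the variance inflation is at most $4700(128A)^LP\le P^{L+1}$.
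\end{proof}

\subsection{Planting a cancellation}

\begin{lemma}\label{lem:four}
There is a random vector $r=(r_1,\dots,r_4)$ of unit complex numbers with $r_1+\dots+r_4=\eta$, whose Fourier coefficients $\psi(k)=\E\prod_ar_a^{k_a}$, for $k\in\mathbb Z^4$, satisfy the following for each $a$.
\begin{enumerate}
\item[(i)] If the other three coordinates of $k$ are zero, then $\sum_{k_a\ne0}|\psi(k)|^2\le\eta^2$.
\item[(ii)] If the other three coordinates are fixed arbitrarily, then $\sum_{k_a}|\psi(k)|^2\le2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\theta$ be a uniform angle, and put $x=\frac\eta2\cos\theta$ and $y=-\frac\eta2\sin\theta$. Take
\[
 r_1,r_2=e^{\ii(\theta\pm\arccos x)},\qquad r_3,r_4=\ii\,e^{\ii(\theta\pm\arccos y)} .
\]
The sum is $e^{\ii\theta}(2x+2\ii y)=\eta$. The argument of $r_a$ is $\theta$ plus a periodic function whose derivative is at most $\eta/\sqrt3$ in absolute value. So $r_a$ has a density $q_a$ with $|q_a-1|\le\eta$. Parseval's identity gives (i). The numbers in (ii) are the Fourier coefficients of a function bounded in modulus by $q_a$, so their squares sum to at most $1+\eta^2$.
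\end{proof}

A \emph{secret} $S=(f,z,r)$ has three independent parts. The key $f$ is uniform. The phase $z_J$ is $1$ at level $0$, and is independent and uniform on the unit circle at all other sites. Each site $e$ of positive level has an independent copy $r_e$ of the vector in Lemma~\ref{lem:four}. Write
\[
 y_{J,0}=z_J,\qquad y_{e,a}=r_{e,a}z_e\quad(1\le a\le4).
\]

Given $S$, the \emph{planted tables} are drawn as follows. For each slot $(e,a)$ with parent $J$, set
\begin{equation}\label{eq:plant}
 T_{e,a}(\ell_J(f))=y_{e,a}\,\overline{y_{J,0}}\;e^{\ii\theta_{e,a}} .
\end{equation}
The angles $\theta_{e,a}\in[-\pi,\pi]$ are independent, with the Fej\'er density $\sum_{|k|<B}(1-|k|/B)e^{\ii k\theta}$. This density is at most $\pi^2/(B\theta^2)$. All other table entries are independent and uniform.

We also define a vector $c=c(S)$ indexed by the nodes. For $J\in V_j$, it equals $\eta^jy_{J,0}$ on the block of $(J,\xi_J(f))$. For a slot $(e,a)$ with $e\in V_j$, it equals $\eta^{j-1}y_{e,a}$ on the $h+1$ copy nodes that lead from $X_{e,\xi_e(f)}$ to the leaf of $\xi_{p(e,a)}(f)$. It is zero elsewhere. The norm of $c$ depends only on the wiring, and $\|c\|^2\ge\eta^{2L}K_L$.

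\begin{lemma}\label{lem:cancel}
If all $\theta_{e,a}$ are zero, then $\phi_f(X)=c\cdot g$ whenever $X=\Gamma X+g$.
\end{lemma}
\begin{proof}
Expand $\phi_f$ one level at a time. Suppose that $X_{J,\xi_J(f)}$ has coefficient $\eta^jz_J$ for every $J\in V_j$, which holds for $j=0$. Then so does every node of its block. Consider a slot $(e,a)$ with parent $J$. The two multiplier coefficients add to $T_{e,a}(\ell_J(f))$, so the copy path gets coefficient $\eta^jz_JT_{e,a}(\ell_J(f))=\eta^jy_{e,a}$. Summing over the four slots, $X_{e,\xi_e(f)}$ gets coefficient $\eta^jz_e\sum_ar_{e,a}=\eta^{j+1}z_e$.
\end{proof}

For two secrets, define the \emph{overlap} $\rho=c(S)\cdot\overline{c(S')}/\|c\|^2$. Grouping the nodes by site and slot gives
\begin{equation}\label{eq:overlap}
 \rho=\sum_{J,a}\mu_{J,a}(f,f')\,y_{J,a}\overline{y'_{J,a}},
 \qquad 0\le\mu_{J,a}\le\frac{P\eta^{2j}}{\eta^{2L}K_L}\quad\text{for }J\in V_j .
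\end{equation}
Here $0\le a\le4$, with only $a=0$ at level $0$. We used $32A\le P$ and $(h+1)\eta^{-2}\le P$.

\subsection{Two testing problems}

In both problems, the observer knows the wiring and receives the tables and $m$ samples.

\paragraph{The graph problem.}
Under $\QQ$, the table entries are independent and uniform, and the samples come from the background model. Under $\PP$, we draw a secret and planted tables, and the samples come from the model with key $f$.

\paragraph{The regression problem.}
A sample is a pair $(X,Y)$, where $X$ comes from the background model. Under $\QQ$, the tables are uniform and $Y\sim N(0,\|c\|^2)$ is independent of $X$. Under $\PP$, the tables are planted and $Y=\re\phi_f(X)+N(0,\|c\|^2/2)$.

\medskip
Given the tables, observing $X$ is equivalent to observing $g=X-\Gamma X$. In these coordinates $\QQ$ is a product measure. Let $\PP^*$ be obtained from $\PP$ by replacing $\phi_f(X)$ with $c\cdot g$. Under $\PP^*$, the tables are independent of the vectors $g$ and the responses once $S$ is fixed.

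\begin{lemma}\label{lem:tv}
If $m\le P^L$, then $\PP$ and $\PP^*$ are at total variation distance $P^{-\omega(1)}$ in both problems.
\end{lemma}
\begin{proof}
With probability $1-O(K_LB^{-1/2})$, all $|\theta_{e,a}|\le B^{-1/2}$. Fix a secret and tables for which this holds, and write $\phi_f(X)=\tilde c\cdot g$. The vector $\tilde c$ is supported on the support of $c$, which has size $P^{O(1)}$. Each of its coordinates is a sum of at most $4^L$ products of at most $L$ planted entries. By Lemma~\ref{lem:cancel}, $\|\tilde c-c\|\le P^{O(1)}B^{-1/2}=P^{-\omega(1)}$.

In the graph problem, the two precision matrices of $g$ are at least $I$ and differ by $P^{-\omega(1)}$ in Frobenius norm. In the regression problem, the two conditional laws of $Y$ have the same variance, which is at least $1/2$, and their means differ by $\re((\tilde c-c)\cdot g)$. In both cases the Kullback--Leibler divergence per sample is $P^{-\omega(1)}$. Apply Pinsker's inequality.
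\end{proof}

\section{Lower bounds for low-degree tests}\label{sec:lower}

A \emph{local test} is a finite sum of products $F_1F_2$ of the following form. The factor $F_1$ is an arbitrary bounded function of $t_1$ table entries. The factor $F_2$ is a polynomial of degree $t_2$ in the vectors $g$ and the responses. We require $t_1+t_2\le s$. Thus we use coordinate degree \cite{hopkins,kunisky} for the tables.

\begin{theorem}\label{thm:local}
Let $m\le P^{L-4}$ in the graph problem, or $m\le P^{L/2-2}$ in the regression problem. With probability $1-o(1)$, a random wiring is regular and satisfies $\Adv_{\mathrm{local}}(\PP^*,\QQ)^2\le s^{-1/2}$.
\end{theorem}

\begin{remark}
It matters that $F_1$ is arbitrary. Without the noise in \eqref{eq:plant}, four planted entries at level $1$ would satisfy an exact equation, and a search would find them. Low-degree polynomials would miss this attack, because they cannot measure an angle precisely. Local tests have no such weakness.
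\end{remark}

The proof expands the advantage as a sum over small subgraphs of the wiring, sums over the Fourier frequencies on each subgraph, and then averages over the wiring. Put $\Omega=P^{L/2-2}$.

\subsection{Background: Hermite expansions of spiked Gaussians}

Let $\cL(S)$ be the likelihood ratio of the $m$ samples, in the coordinates $g$ and $Y$, under $\PP^*$ given $S$. Let $\cL_t(S)$ be its component of Hermite degree $t$. The next calculation is standard (compare \cite{bkw}).

\begin{lemma}\label{lem:hermite}
The inner product $\langle\cL_t(S),\cL_t(S')\rangle$ is zero for odd $t$. For even $t$ it is a homogeneous polynomial in $\rho$ and $\bar\rho$, of degree $t$ in the graph problem and $t/2$ in the regression problem. The coefficient of $\rho^p\bar\rho^q$ lies in $[0,\Omega^{p+q}]$ and does not depend on the secrets.
\end{lemma}
\begin{proof}
In the graph problem, one sample has likelihood ratio $(1+\|c\|^2)e^{-|c\cdot g|^2}$. Its covariance is the identity minus $\beta=\|c\|^2/(1+\|c\|^2)$ times a rank-one projection. A Gaussian integral gives
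\[
 \langle\cL(S),\cL(S')\rangle=\left(\frac{(1+\|c\|^2)^2}{(1+\|c\|^2)^2-\|c\|^4|\rho|^2}\right)^{m}=(1-\beta^2|\rho|^2)^{-m}.
\]
The Ornstein--Uhlenbeck operator with parameter $x$ multiplies $\cL_t$ by $x^t$ and replaces $\beta$ by $x^2\beta$. Comparing powers of $x$, the inner product in degree $2p$ is $\binom{m+p-1}{p}\beta^{2p}|\rho|^{2p}$. Its coefficient is at most $m^p\le\Omega^{2p}$.

In the regression problem, $Y$ has the same variance under both hypotheses. Under $\PP^*$ it has correlation $1/\sqrt2$ with $\re(c\cdot g)$. The variables $\re(c(S)\cdot g)$ and $\re(c(S')\cdot g)$ have correlation $\re\rho$. By Mehler's formula, one sample contributes $(\re\rho/2)^p$ in degree $2p$. So $m$ samples contribute $\binom{m+p-1}{p}4^{-p}(\rho+\bar\rho)^p$, whose coefficients are at most $m^p\le\Omega^p$.
\end{proof}

\subsection{Expanding the advantage over skeletons}

\begin{defn}
A \emph{skeleton} $\cS$ consists of a set of slots, called \emph{edges}, and an ordered list of \emph{legs}. A leg is a pair $(J,a)$ as in \eqref{eq:overlap} with a sign, and is attached to the site $J$. The total number of edges and legs is between $1$ and $s$.

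The edge $(e,a)$ joins its \emph{child} $e$ to its parent $p(e,a)$. For a site $J$, let $u(J)$ count the edges with child $J$, let $v(J)$ count the edges with parent $J$, and let $l(J)$ count the legs at $J$. The skeleton is \emph{admissible} if no site of positive level has $u+v+l=1$. An edge is \emph{thin} if its child has $u=1$ and $l=0$.
\end{defn}

Let $E(\cS)$ and $\thin(\cS)$ be the numbers of edges and of thin edges. Let $\rank(\cS)$ be the rank of the set of parents of edges. Define
\[
 \wt(\cS)=2^{E(\cS)}\,P^{-\rank(\cS)}\,\eta^{2\thin(\cS)}\prod_{\text{legs}}\frac1{P\sqrt{K_j}},
 \qquad \cW=\sum_{\cS\text{ admissible}}\wt(\cS),
\]
where $j$ is the level of the leg. The number $\cW$ is defined for every wiring, regular or not.

\begin{lemma}\label{lem:expand}
If the wiring is regular and $\cW\le1$, then $\Adv_{\mathrm{local}}(\PP^*,\QQ)^2\le\cW$.
\end{lemma}
\begin{proof}
\emph{Step 1: the Fourier--Hermite expansion.}
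For an integer vector $\chi$ indexed by the table entries, let $\Phi_\chi(S)=\E_{\PP^*}[T^\chi\mid S]$. Local tests lie in the closed span of the products of a character $T^\chi$ and a Hermite polynomial of degree $t$, where $|\mathrm{supp}\,\chi|+t\le s$. Conditional independence gives
\[
 \Adv^2\le\sum_{\substack{(\chi,t)\ne(0,0)\\ |\mathrm{supp}\,\chi|+t\le s}}\E_{S,S'}\Big[\Phi_\chi(S)\,\overline{\Phi_\chi(S')}\;\langle\cL_t(S),\cL_t(S')\rangle\Big],
\]
where $S,S'$ are independent.

The product $\Phi_\chi(S)\overline{\Phi_\chi(S')}$ vanishes unless every entry in the support of $\chi$ is planted under both secrets. Such a $\chi$ is described by a set of edges with nonzero integer \emph{charges} $\chi_{e,a}$, and the labels of $f$ and $f'$ must agree at all parents of these edges. The Fej\'er noise forces $|\chi_{e,a}|<B$ and otherwise contributes a factor in $[0,1]$.

Next apply Lemma~\ref{lem:hermite}, and expand each factor $\rho$ or $\bar\rho$ by \eqref{eq:overlap}. Each factor becomes a leg with sign $+$ or $-$. The number of legs is at most $t$ and determines $t$. For a fixed skeleton and fixed charges, the expectation over $z,r,z',r'$ is
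\begin{equation}\label{eq:phase}
 \bigg|\,\E\prod_{\text{edges }(e,a)}\big(y_{e,a}\overline{y_{p(e,a),0}}\big)^{\chi_{e,a}}\prod_{\text{legs }(J,a)}y_{J,a}^{\pm1}\,\bigg|^2 .
\end{equation}
This is nonnegative and does not depend on the keys. We may therefore replace each $\mu_{J,a}$ by its upper bound. For a leg of level $j$,
\[
 \Omega\,\mu_{J,a}\le(P/A)^LP^{-2-j/2}\le\frac1{P\sqrt{K_j}} .
\]
Let $Z(\cS)$ be the sum of \eqref{eq:phase} over all charges with $0<|\chi_{e,a}|<B$. By \eqref{eq:agree},
\begin{equation}\label{eq:adv}
 \Adv^2\le\sum_{\cS}P^{-b\rank(\cS)}\,Z(\cS)\prod_{\text{legs}}\frac1{P\sqrt{K_j}} .
\end{equation}

The expression \eqref{eq:phase} is a product over the sites $J$ of positive level, with two factors for each. Averaging over $z_J$ gives the indicator of a \emph{conservation law}: the signed sum of the charges and legs at $J$ is zero. Averaging over $r_J$ gives $|\psi(k)|^2$, where $k_a$ is the charge on $(J,a)$ plus the signed number of legs $(J,a)$. In particular, $Z(\cS)=0$ unless $\cS$ is admissible.

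\medskip
\emph{Step 2: summing over charges.}
Fix an admissible skeleton. First mark its thin edges. Then, for as long as possible, mark an edge that is
\begin{enumerate}
\item[(a)] the only unmarked edge meeting some site of positive level, or
\item[(b)] the only unmarked edge with its child.
\end{enumerate}
Let $\cS_0$ be the set of edges that remain unmarked.

Associate with each marked edge one factor of \eqref{eq:phase}. For an edge of type (a), take the conservation law at that site. For a thin edge or an edge of type (b), take the factor $|\psi|^2$ of its child. These factors are distinct, and each depends only on the charges of its own edge and of edges marked earlier. Bound all other factors by $1$, and sum over the charges in the reverse order of marking. An edge of type (a) contributes at most $1$. By Lemma~\ref{lem:four}, an edge of type (b) contributes at most $2$, and a thin edge at most $\eta^2$. Each unmarked edge has fewer than $2B$ possible charges. Hence
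\[
 Z(\cS)\le2^{E(\cS)}\,\eta^{2\thin(\cS)}\,(2B)^{|\cS_0|}.
\]

If $\cS_0$ is nonempty, regard it as a skeleton with no legs. It is admissible because rule (a) no longer applies, and it has no thin edges because rule (b) no longer applies. So
\[
 2^{|\cS_0|}P^{-\rank(\cS_0)}=\wt(\cS_0)\le\cW\le1 .
\]
Since $2B=2^{b-1}$ and $\rank(\cS_0)\le\rank(\cS)$, we get $(2B)^{|\cS_0|}\le P^{(b-1)\rank(\cS)}$. This also holds when $\cS_0$ is empty. The term for $\cS$ in \eqref{eq:adv} is therefore at most $\wt(\cS)$.
\end{proof}

\subsection{Averaging over the wiring}

Call a site of a skeleton a \emph{root} if it has $u=l=0$ and $v\ge1$. The next lemma shows that each root costs a factor of about $1/P$. This is where we use that the labels are values of polynomials.

\begin{lemma}\label{lem:roots}
Fix the edges and legs of a skeleton $\cS$, and prescribe a parent for each edge. Condition a random wiring on these parents. If $\cS$ has $N_0$ roots, then
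\[
 \E\,P^{-\rank(\cS)}\le\zeta^{N_0},\qquad\text{where }\zeta=3\cdot16^Ls/P .
\]
\end{lemma}
\begin{proof}
The rank of $\cS$ is at least the rank of its set of roots, and $N_0\le s$. The roots of level $0$ are at most $s$ distinct field elements. Their functionals on univariate polynomials of degree less than $s$ are linearly independent, so each contributes $1/P$.

Process the other roots in order of increasing level. For each one, reveal its parents, their parents, and so on, which examines at most $4^L$ slots. When we reach a root $J$ of level $j$, none of its own slots has been prescribed or revealed.

Call a site \emph{used} if it belongs to the skeleton or has already been met in this process. At most $2s+4^Ls\le2\cdot4^Ls$ sites are ever used. As long as each newly revealed ancestor of $J$ is unused, its slots are still independent and uniform. Every level has at least $P$ sites. So, given the past, $\addr(J)$ can be coupled to a uniform point of $\F_P^{4^j}$ with failure probability at most $2\cdot16^Ls/P$.

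There are fewer than $s=\dim\mathcal F_j$ earlier roots. Hence some nonzero polynomial in $\mathcal F_j$, determined by the past, vanishes at the addresses of all earlier roots of level $j$. Its total degree is at most $4^Ls$. By the Schwartz--Zippel lemma, it vanishes at a uniform point with probability at most $4^Ls/P$. If it does not vanish at $\addr(J)$, then $J$ increases the rank. The conditional expectation of the factor contributed by $J$ is thus at most $(1+4^Ls+2\cdot16^Ls)/P\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:count}
For a random wiring, $\E\,\cW=O(1/s)$.
\end{lemma}
\begin{proof}
The \emph{shape} of a skeleton is obtained by forgetting the names of its sites, while keeping their levels, the incidences, the slot numbers and the legs. A skeleton with $N$ edges and legs in total has at most $2N\le2s$ sites. Number these sites. Then each edge can be specified in at most $16s^2$ ways, and each leg in at most $20s$ ways. So there are at most $(36(L+1)^2s^2)^N$ shapes of size $N$.

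Fix an admissible shape with $E$ edges and $N-E$ legs. A site of level $j$ can be named in at most $K_j$ ways. An edge whose child has level $j$ is present with probability
\[
 \frac1{K_{j-1}}=\frac1{\sqrt{K_j}}\cdot\frac{\sqrt A}{\sqrt{K_{j-1}}},
\]
independently of the other edges. Assign the first factor to the child and the second to the parent. From the weight of each leg, assign $(PK_j)^{-1/2}$ to its site and set aside the remaining $P^{-1/2}$. A site of level $j$ then receives
\begin{equation}\label{eq:site}
 K_j^{\,1-(u+v+l)/2}A^{v/2}P^{-l/2}\le P^{\,1-u/2-l}\,(A/P)^{v/2}.
\end{equation}
At level $0$ this is an equality, since $K_0=P$. At other levels it holds because $u+v+l\ge2$ and $K_j\ge P$.

There are three cases for the factor $P^{1-u/2-l}$.
\begin{itemize}
\item If $l\ge1$ or $u\ge2$, it is at most $1$.
\item If $l=0$ and $u=1$, it equals $\sqrt P$. The site is the child of a thin edge, whose factor $\eta^2=P^{-1/2}$ cancels it.
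\item If $l=u=0$, it equals $P$. The site is a root, and Lemma~\ref{lem:roots} supplies a factor $\zeta$.
\end{itemize}
There are at most $E$ roots, $\sum_Jv(J)=E$, and $\sqrt{A/P}\le s^{-4}$. So the expected total weight of the skeletons of this shape is at most
\[
 \big(2\cdot P\zeta\cdot s^{-4}\big)^E\,P^{-(N-E)/2}\le\big(6\cdot16^L/s^3\big)^N .
\]
Summing over shapes gives $\E\,\cW\le\sum_{N\ge1}(O(1)/s)^N=O(1/s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lem:count} and Markov's inequality, $\cW\le s^{-1/2}$ with probability $1-o(1)$. The wiring is also regular with probability $1-o(1)$. Apply Lemma~\ref{lem:expand}.
\end{proof}

\subsection{Structure learning and regression}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/2)$ there are a constant $\nu>0$ and a sequence of pairs $(M,n)$, with $M\to\infty$ and $\log n\le(\log M)^{O(1)}$, such that the following hold with $D=(\log n)^{1+\nu}$.
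\begin{enumerate}
\item[(a)] There are two priors on $1/50$-nondegenerate GGMs with $n$ variables, degree at most $M^\epsilon$ and variance inflation at most $M$. Under the first, the graph is a fixed graph $G_0$. Under the second, it strictly contains $G_0$. For $m\le M^{1-\epsilon}$, the two resulting laws of $m$ samples are degree-$D$ indistinguishable.
\item[(b)] There are two priors on regression models with $n$ Gaussian covariates and variance inflation at most $M$. Under the first, $w=0$. Under the second, $w$ is $M^\epsilon$-sparse and, with probability $1-o(1)$, explains a fraction $1/2+o(1)$ of the variance of $Y$. For $m\le M^{1/2-\epsilon}$, the two joint laws of $\Sigma$ and $m$ samples are degree-$D$ indistinguishable.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an even $L\ge5/\epsilon$, put $M=P^{L+1}$, and fix a wiring given by Theorem~\ref{thm:local}. Use the graph problem for (a) and the regression problem for (b). By Lemma~\ref{lem:structure}, degrees and sparsities are at most $P+12\le M^\epsilon$, and the other parameters are as stated. In (b) the signal has variance $\|\tilde c\|^2/2$, which is $(1+o(1))\|c\|^2/2$ with high probability by the proof of Lemma~\ref{lem:tv}. Also $M^{1-\epsilon}\le P^{L-4}$ and $M^{1/2-\epsilon}\le P^{L/2-2}$.

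A directed path in the network meets at most $L$ multipliers. So each coordinate of $X$ is linear in $g$ and has degree at most $L$ in the table entries. Each entry of the background covariance has degree at most $2L$ in their real and imaginary parts. Every polynomial of degree at most $s/(2L)$ in the observations is therefore a local test.

With $\nu=4^{-L}$ we have $\log n\le3h=O(s^{1-2\nu})$, so $D\le s/(2L)$ for large $P$. Theorem~\ref{thm:local} and Lemma~\ref{lem:tv} finish the proof.
\end{proof}

To pass from low-degree tests to all algorithms, we need the low-degree hypothesis for our distributions. This is the only unproved assumption in the paper, and only Corollary~\ref{cor:all} uses it.

\begin{hypothesis}\label{hyp}
For each $L$, with a random wiring and $m$ as in Theorem~\ref{thm:local}, no algorithm running in time polynomial in $n$ distinguishes $\PP^*$ from $\QQ$ with error probability $o(1)$, in either problem.
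\end{hypothesis}

\begin{corollary}\label{cor:all}
Assume Hypothesis~\ref{hyp}, and fix $C,\epsilon>0$. No polynomial-time algorithm does any of the following with probability $2/3$ on every instance. Here $\sigma^2$ is a given upper bound on the noise variance.
\begin{enumerate}
\item[(a)] Recover the graph of a $1/50$-nondegenerate GGM from $(d\log n)^CM^{1-\epsilon}$ samples.
\item[(b)] Find $\hat w$ with $\|\hat w-w\|_\Sigma^2\le\sigma^2/100$ in $k$-sparse regression from $(k\log n)^CM^{1-\epsilon}$ samples.
\item[(c)] Do the same, given $\Sigma$, from $(k\log n)^CM^{1/2-\epsilon}$ samples.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $L$ with $\epsilon(L+1)\ge C+6$, and put $M=P^{L+1}$. The sample sizes in Theorem~\ref{thm:local} then allow $O(\log n)$ independent runs of the algorithm. Taking majorities makes each decision below correct with probability $1-n^{-3}$. By Lemma~\ref{lem:tv}, it suffices to distinguish $\PP$ from $\QQ$.

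For (a), compare the output with $G_0$.

For (b), use the graph problem. For each variable $i$ that is the real part of a main node of level $0$, regress $i$ on all other variables, with $\sigma^2=1/2$. Let $j$ be another such variable. Its coefficient is $-1/2$ if both are in the planted clique, and $0$ otherwise. Since $\Theta_{jj}\le4$, inequality \eqref{eq:coord} gives $|\hat w_j-w_j|<1/4$. So we can decide whether $i$ and $j$ are adjacent.

For (c), use the regression problem with $\sigma=\|c\|$. A successful run has $\|\hat w\|_\Sigma\le\sigma/10$ under $\QQ$, and $\|\hat w\|_\Sigma\ge\sigma/2$ with high probability under $\PP$.
\end{proof}

\section{Matching upper bounds}

In this section $C$ denotes an absolute constant that may change between occurrences, $\delta$ is a failure probability, and $\lambda=\log(2n/\delta)$. The algorithms are given valid bounds $d,k,\kappa$ and $M$. Using $C\lambda$ samples, we first rescale the variables so that $\Sigma_{ii}\in[1/2,2]$. Then $1/2\le\Theta_{ii}\le2M$.

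\subsection{Background: $\ell_1$-constrained least squares}

\begin{lemma}\label{lem:erm}
Suppose that $Y=\langle w,X\rangle+\xi$, where the independent Gaussian noise has variance at most $\sigma^2$, and that $m\ge C\lambda$. With probability $1-\delta$, the following holds for all $v$ and $W$ with $\|w-v\|_1\le W$. The least squares estimator $\hat w$ over the $\ell_1$ ball of radius $W$ about $v$ satisfies
\[
 \|\hat w-w\|_\Sigma^2\le C\big(\sigma W\sqrt{\lambda/m}+W^2\lambda/m\big).
\]
\end{lemma}
\begin{proof}
Let $\mathbb X$ be the design matrix and $\Delta=\hat w-w$, so that $\|\Delta\|_1\le2W$. By \cite[Theorem 1]{rwy}, except with probability $Ce^{-m/C}$, every vector $x$ satisfies
\[
 \|\mathbb Xx\|_2/\sqrt m\ge\tfrac14\|x\|_\Sigma-9\max_i\sqrt{\Sigma_{ii}}\,\sqrt{\log(n)/m}\;\|x\|_1 .
\]
With probability $1-\delta/2$, the noise vector satisfies $\|\mathbb X^T\xi\|_\infty\le C\sigma\sqrt{m\lambda}$. Optimality of $\hat w$ gives $\|\mathbb X\Delta\|_2^2\le2\langle\xi,\mathbb X\Delta\rangle\le C\sigma W\sqrt{m\lambda}$. Now take $x=\Delta$.
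\end{proof}

\subsection{Structure learning}

\begin{theorem}\label{thm:ggm-upper}
A polynomial-time algorithm recovers the graph of any $\kappa$-nondegenerate GGM with degree at most $d$ and variance inflation at most $M$, with probability $1-\delta$, from $O(d^2M\lambda/\kappa^4)$ samples.
\end{theorem}
\begin{proof}
Let $\gamma=\kappa^2/400$ and $m=Cd^2M\lambda/\gamma^2$. Fix a node $i$, with regression vector $w$ and noise variance $\sigma_i^2=1/\Theta_{ii}$. Since $|\Theta_{ij}|\le\sqrt{\Theta_{ii}\Theta_{jj}}$, we have $\|w\|_1\le d\sqrt{2M}\,\sigma_i$.

For each power of two $\bar\sigma\in[(2M)^{-1/2},2]$, compute the estimator of Lemma~\ref{lem:erm} with $v=0$ and $W=d\sqrt{2M}\,\bar\sigma$. One of these values lies in $[\sigma_i,2\sigma_i]$, and its estimator has $\|\hat w-w\|_\Sigma^2\le\gamma\sigma_i^2$.

On $m$ fresh samples, $\chi^2$ concentration lets us estimate the risk $\sigma_i^2+\|\hat w-w\|_\Sigma^2$ of every candidate within a factor $1\pm\gamma$. Choose the candidate with the smallest estimate, and call that estimate $\hat\sigma_i^2$. Then $\|\hat w-w\|_\Sigma^2\le4\gamma\sigma_i^2$, and $\hat\sigma_i^2/\sigma_i^2\in[1-\gamma,(1+\gamma)^2]$. A union bound makes this hold at every node.

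By \eqref{eq:coord}, $|\hat w_j-w_j|\,\sigma_j/\sigma_i\le\kappa/10$. On the other hand, $|w_j|\,\sigma_j/\sigma_i=|\Theta_{ij}|/\sqrt{\Theta_{ii}\Theta_{jj}}$. So $i$ and $j$ are adjacent exactly when $|\hat w_j|\,\hat\sigma_j/\hat\sigma_i>\kappa/2$.
\end{proof}

\subsection{Sparse regression}

The following algorithm alternates between a good predictor and a sparse estimate of the coefficients. When $\Sigma$ is known, step (b) passes from the first to the second with a smaller loss.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
Algorithm \textsc{Recenter}$(k,W_0,\dots,W_N)$:
\begin{enumerate}
\item Set $v:=0$.
\item For $t$ from $0$ to $N$:
\begin{enumerate}
\item On $m$ fresh samples, let $\hat w$ be the least squares estimator subject to $\|\hat w-v\|_1\le W_t$.
\item If $\Sigma$ is unknown, set $\tilde w:=\hat w$. If it is known, set $\tilde w:=\hat w+\widehat\E[\Theta X(Y-\langle\hat w,X\rangle)]$, where $\widehat\E$ averages over $m$ more fresh samples.
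\item Obtain $v$ from $\tilde w$ by keeping the $k$ coordinates of largest absolute value.
\end{enumerate}
\item Return the last $\hat w$.
\end{enumerate}
\end{minipage}}

\begin{theorem}\label{thm:reg-upper}
Suppose that $w$ is $k$-sparse, $\|w\|_\Sigma\le\tau$, and the noise variance is at most $\sigma^2$, where $\tau$ and $\sigma$ are given. Let $\epsilon\in(0,1)$. With suitable radii, \textsc{Recenter} runs in polynomial time and achieves $\|\hat w-w\|_\Sigma^2\le\epsilon\sigma^2$ with probability $9/10$. It uses
\[
 \tilde O\big(k^2M\log(n)/\epsilon\big)\text{ samples if $\Sigma$ is unknown},\qquad
 \tilde O\big(k\sqrt M\log(n)/\epsilon\big)\text{ samples if $\Sigma$ is known}.
\]
Here $\tilde O$ hides logarithmic factors in $k$, $M$, $\log n$, $1/\epsilon$ and $2+\tau/\sigma$.
\end{theorem}
\begin{proof}
Put $\gamma=k^2M\lambda/m$ if $\Sigma$ is unknown, and $\gamma=k\sqrt M\lambda/m$ if it is known. Choose $m$ so that $\gamma$ is a sufficiently small constant times $\epsilon$. Let $W_*=\gamma\sigma\sqrt{m/\lambda}$. We maintain the invariant $\|v-w\|_1\le W_t$. By \eqref{eq:coord}, it holds at the start with $W_0=k\sqrt{2M}\,\tau$.

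Step (c) gives $\|v-w\|_1\le3k\|\tilde w-w\|_\infty$. Indeed, each kept coordinate has error at most $\|\tilde w-w\|_\infty$. If a coordinate in the support of $w$ is dropped, then a coordinate outside the support was kept, so the dropped one has $|w_j|\le2\|\tilde w-w\|_\infty$.

If $\Sigma$ is unknown, then \eqref{eq:coord} and Lemma~\ref{lem:erm} show that the new $v$ satisfies
\[
 \|v-w\|_1\le3k\sqrt{2M}\,\|\hat w-w\|_\Sigma\le C\big(\sqrt{W_tW_*}+\sqrt\gamma\,W_t\big).
\]

If $\Sigma$ is known, then $\tilde w$ has mean $w$ given $\hat w$. Each coordinate of the correction is an average of products of two Gaussians, with variances at most $2M$ and $\sigma^2+\|\hat w-w\|_\Sigma^2$. Bernstein's inequality gives
\[
 \|\tilde w-w\|_\infty\le C\sqrt{M\lambda/m}\,\big(\sigma+\|\hat w-w\|_\Sigma\big)
\]
with probability $1-\delta$. By Lemma~\ref{lem:erm}, $\|\hat w-w\|_\Sigma\le C(\sigma+W_t\sqrt{\lambda/m})$. Hence $\|v-w\|_1\le C(W_*+\gamma W_t)$.

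In both cases we may take $W_{t+1}=W_t/2+CW_*$. After $N=\lceil\log(2+W_0/W_*)\rceil$ rounds, $W_N=O(W_*)$. Lemma~\ref{lem:erm} then bounds the final error by $C\sigma^2(\gamma+\gamma^2)\le\epsilon\sigma^2$. Take $\delta$ to be a small constant times $1/N$.
\end{proof}

\end{document}
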